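# On the Limits of Extending Iterative Proportional Scaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang and Luo combined iterative proportional scaling with bisection to solve posynomial systems in which one matrix supplies both the coefficients and the exponents. We ask how far these two roles can be separated. Our systems have $n$ variables, nonnegative integer exponents, fixed degree $d$ and a linear term for each variable, and some of their other coefficients are multiplied by nonnegative factors. A point with residual $\epsilon$ can be found in time polynomial in the input length and $\log(1/\epsilon)$ if one equation is altered, or if $d\le2$ and a fixed number are altered. For $d\ge3$, altering two coefficients makes this problem PPAD-complete, even when the changes are exponentially small. Also for $d\ge3$, the largest relative change that always preserves uniqueness of the positive solution is $(d-1)^{-n}$, up to a factor $O(n)$. For any fixed $\alpha<1$, changing one coefficient by at most $(d-1)^{-\alpha n}$ can create $2^{\Omega(n)}$ positive solutions.

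## 1. Introduction

By an *assembly system* we mean a system of equations

$$f_s(x)=\sum_{j=1}^m b_{sj}p_j-c_s=0,\quad s=1,\dots,n,\qquad\text{where } p_j=\pi_j\prod_{s=1}^n x_s^{a_{sj}}, \tag{1.1}$$

with $\pi_j,c_s>0$, whose matrices satisfy the following conditions.

- $A=(a_{sj})$ has nonnegative integer entries and no zero column. Repeated columns are allowed.
- $B=(b_{sj})$ is nonnegative, and $b_{sj}=0$ whenever $a_{sj}=0$.
- The first $n$ columns of both matrices form the identity.

The *degree* is the largest column sum of $A$. An entry is *altered* if $b_{sj}\ne a_{sj}$, and an equation is altered if it contains such an entry. The *deviation* $\gamma$ is the maximum of $|b_{sj}/a_{sj}-1|$ over the nonzero $a_{sj}$.

Every assembly system has a positive solution (Sect. 2). An *$\epsilon$-solution* is a positive rational vector $x$ with $\|f(x)\|_\infty\le\epsilon$. In statements about complexity the data and $\epsilon$ are rational, and $L$ is their total binary length.

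When $B=A$, (1.1) is the self-assembly case of the systems studied by Huang and Luo [9], and its positive solution is unique. They reduce such systems to the scaling algorithm of Darroch and Ratcliff [4] by bisection on one auxiliary unknown, with a number of calls that grows like $\log(1/\epsilon)$. Their main tool [9, Proposition 3.1] says that $n-1$ of the equations define a curve, parametrized by the remaining variable, along which the last function is monotone. Both uniqueness and monotonicity rest on $B=A$.

We show how far these results extend beyond that identity. Bisection along the curve can absorb one altered equation. Two altered coefficients already defeat every polynomial-time algorithm, unless all of PPAD, the class of Brouwer fixed point problems, is solvable in polynomial time.

**Theorem 1.1.** *Fix $d$ and $k$. Consider the problem of finding an $\epsilon$-solution of an assembly system of degree at most $d$ with at most $k$ altered equations.*

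*(a) If $k\le1$ or $d\le2$, the problem is solvable in polynomial time.*

*(b) If $k\ge2$ and $d\ge3$, it is PPAD-complete. It remains so when $B$ is obtained from $A$ by changing two entries from $1$ to $\beta$, for any fixed rational $\beta\ge0$ other than $1$. For any fixed $0<\alpha<1/2$, one may instead require $0<\beta-1\le(d-1)^{-\alpha n}$.*

The second theorem locates the deviation at which uniqueness is lost.

**Theorem 1.2.** *Fix $d\ge3$.*

*(a) An assembly system of degree at most $d$ with*

$$\gamma\le\frac1{2nd\,(d-1)^{n+1}}$$

*has exactly one positive solution, and an $\epsilon$-solution can be found in polynomial time. Any number of entries may be altered.*

*(b) There is an integer $K_d$ with the following property. Let $q\ge1$ be an integer, let $\beta$ be rational with $0<|\beta-1|\le1$, and let*

$$n\ge\log_{d-1}\frac1{|\beta-1|}+K_d\,q.$$

*Then some assembly system of degree $d$ in $n$ variables, with a single entry altered from $1$ to $\beta$, has at least $2^q$ positive solutions.*

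With $q=1$, part (b) gives several solutions at deviation $(d-1)^{K_d-n}$, so (a) is sharp up to a factor $O(n)$. With $\beta=1+(d-1)^{-\lceil\alpha n\rceil}$ and fixed $0<\alpha<1$, it gives $2^{\Omega(n)}$ solutions.

Sect. 2 gives the background and proves existence. Sect. 3 contains the two algorithms. Sect. 4 describes the construction behind both lower bounds, and its analysis is deferred to Appendix A. We apply it to prove hardness in Sect. 5 and to produce many solutions in Sect. 6, which ends with a comparison with earlier work.

## 2. Geometric Perspective and Motivation from Generalized Mass Action

The positive solutions of (1.1) correspond to the points where the positive toric variety $\{\pi x^A\}$ meets the affine space $\{p:Bp=c\}$. In self-assembly, $\pi_sx_s$ is the concentration of the free monomer $s$, and $p_j$ is that of a complex containing $a_{sj}$ copies of it. The equations $Ap=c$ are the conservation laws.

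In the generalized mass-action systems of Müller and Regensburger [12], kinetic orders may differ from stoichiometric coefficients. This leads to the same intersection problem with $B\ne A$. So does numerical work with exact exponents and approximate coefficients.

**Example 1.** Take the monomials $x,y,xy^2,x^2y$ and $c=(5/2,5/2)$. The unaltered system is

$$x+xy^2+2x^2y=5/2,\qquad y+2xy^2+x^2y=5/2.$$

Changing both coefficients $2$ to $0$ gives the familiar toggle switch $x(1+y^2)=y(1+x^2)=5/2$. It has the solutions $(2,1/2)$ and $(1/2,2)$, and a third with $x=y$.

In any assembly system we can write $f_s(x)=x_sH_s(x)-c_s$. Here $H_s$ has nonnegative coefficients, degree less than $d$, and $H_s(0)\ge\pi_s$. Put

$$\overline x_s=\frac{2c_s}{\pi_s},\qquad \underline x_s=\frac{c_s}{2H_s(\overline x)},\qquad \mathcal K=\prod_s[\underline x_s,\overline x_s].$$

Every positive point with $|f_s|\le c_s/2$ for all $s$ lies in $\mathcal K$. The map $\Psi$ with $\Psi_s(x)=c_s/H_s(x)$ sends $\mathcal K$ into itself, so Brouwer's theorem gives a positive solution.

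For fixed $d$, the map $\Psi$ is computable in polynomial time and has Lipschitz constant $2^{\mathrm{poly}(L)}$ on $\mathcal K$. For such maps, finding a point moved by less than a tolerance given in binary is in PPAD [6]. Since $|f_s(x)|\le H_s(\overline x)\,|x_s-\Psi_s(x)|$ on $\mathcal K$, our problem is in PPAD.

## 3. The Algorithms

### 3.1. Bisection without Monotonicity

We first put two standard uniqueness arguments in quantitative form.

**Proposition 3.1.** *Suppose $B=A$ or $d\le2$. Let $R\ge1$ and $H$ satisfy $\pi_s\ge1/R$ and $H_s(R,\dots,R)\le H$ for $s\le n$. Then for $x,x'\in[1/R,R]^n$,*

$$\|x-x'\|_\infty\le(nR^3+HR^4)\,\|f(x)-f(x')\|_\infty .$$

*In particular, the positive solution is unique.*

*Proof.* Let $\theta=\log x$, $\theta'=\log x'$ and $\sigma=\|\theta-\theta'\|_\infty$. Then $\|x-x'\|_\infty\le R\sigma$.

If $B=A$, then

$$\langle f(x)-f(x'),\theta-\theta'\rangle=\sum_j(p_j-p'_j)(\log p_j-\log p_j')\ge R^{-2}\sigma^2,$$

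where we keep only the terms with $j\le n$. Hence $\sigma\le nR^2\|f(x)-f(x')\|_\infty$.

If $d\le2$, then $H_s$ is affine. The gradient of $\theta\mapsto\log H_s(e^\theta)$ therefore has $\ell_1$-norm $1-H_s(0)/H_s(e^\theta)\le1-1/(RH)$. Choose $s$ with $|\theta_s-\theta_s'|=\sigma$. Since $x_sH_s(x)\ge R^{-2}$, and likewise for $x'$,

$$\frac{\sigma}{RH}\le\bigl|\log x_sH_s(x)-\log x'_sH_s(x')\bigr|\le R^2|f_s(x)-f_s(x')|.\qquad\square$$

*Proof of Theorem 1.1(a).* We use induction on $k$.

For $k=0$, $f(e^\theta)$ is the gradient of the convex function $\sum_jp_j(e^\theta)-\langle c,\theta\rangle$. Its minimizer lies in a cube of side $\mathrm{poly}(L)$ containing $\log\mathcal K$. On that cube its Hessian lies between $2^{-\mathrm{poly}(L)}I$ and $2^{\mathrm{poly}(L)}I$. Minimizing it to accuracy $2^{-\mathrm{poly}(L)}$ by the ellipsoid method [8], and rounding $e^\theta$, gives an $\epsilon$-solution.

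Now let equation $n$ be altered. Fix $x_n=t\in[\underline x_n,\overline x_n]$. The first $n-1$ equations form an assembly system $\Sigma_t$ with at most $k-1$ altered equations, and Proposition 3.1 applies to it.

Its solution $X(t)$, and all its sufficiently accurate approximate solutions, lie in the first $n-1$ factors of $\mathcal K$. The constant in Proposition 3.1 is therefore $2^{\mathrm{poly}(L)}$, uniformly in $t$. The point $X(t')$ has residual at most $2^{\mathrm{poly}(L)}|t-t'|$ in $\Sigma_t$. Hence $X$ and $\varphi(t)=f_n(X(t),t)$ are $2^{\mathrm{poly}(L)}$-Lipschitz. The definition of $\mathcal K$ gives $\varphi(\underline x_n)<0<\varphi(\overline x_n)$. We proceed as follows.

1. Set $t_-=\underline x_n$ and $t_+=\overline x_n$.
2. Let $t=(t_-+t_+)/2$. Recursively compute an $\epsilon'$-solution $\tilde X$ of $\Sigma_t$, where $\epsilon'=2^{-\mathrm{poly}(L)}\le\epsilon$ is small enough to ensure $|f_n(\tilde X,t)-\varphi(t)|\le\epsilon/2$.
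3. If $|f_n(\tilde X,t)|\le\epsilon$, return $(\tilde X,t)$. Otherwise replace $t_+$ by $t$ if $f_n(\tilde X,t)$ is positive, and $t_-$ by $t$ if it is negative. Go to step 2.

The inequalities $\varphi(t_-)<0<\varphi(t_+)$ are preserved. After polynomially many halvings we have $|\varphi(t)|\le\epsilon/2$, and the algorithm stops. The recursion has fixed depth. $\square$

### 3.2. Systems with Small Deviation

We use two published facts.

- Let an integer matrix $M$ have absolute row sums at most $d$, where $d\ge3$, and let its kernel be spanned by $z$. Then $|z_i|\le(d-1)^{\operatorname{rank}M}|z_j|$ whenever $z_j\ne0$ (Freitas, Friedland and Porta [7, Theorem 1.1]).
- If $A$ has rank $n$ and $W$ is positive diagonal, then $WA^T(AWA^T)^{-1}$ is a convex combination of the inverses of the nonsingular $n\times n$ submatrices $A_J$, each padded with zero rows (Ben-Tal and Teboulle [3]).

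*Proof of Theorem 1.2(a).* We first show that the entries of $A_J^{-1}$ are at most $(d-1)^{n+1}$ in absolute value. Write $A_i$ for the $i$-th column of $A$. The row $z$ of $A_J^{-1}$ indexed by $j$ satisfies $A_j\cdot z=1$, and $A_i\cdot z=0$ for $i\in J\setminus\{j\}$.

Write $A_j=a+e_t$, with $a\ge0$ and $e_t$ a coordinate vector. To the $n-1$ homogeneous equations adjoin $z'=a\cdot z$ and $z''=z'+z_t$. The resulting system has $n+2$ unknowns, rank $n+1$ and absolute row sums at most $d$. Since $z''=1$, the first fact gives the bound.

For $y>0$, let $p(y)$ be the monomial vector of the unique positive solution of $Ap=y$. By the inverse function theorem, its derivative is $WA^T(AWA^T)^{-1}$ with $W=\operatorname{diag}p(y)$. By the second fact, this matrix has $\ell_1$ operator norm at most $n(d-1)^{n+1}$. The norm of $B-A$ is at most $\gamma d$. Hence

$$g(y)=c-(B-A)\,p(y)$$

is $\frac12$-Lipschitz in $\ell_1$ on the positive orthant. Positive solutions of (1.1) correspond bijectively to fixed points of $g$, so there is only one.

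Coordinatewise, $|g(y)-c|\le\gamma y\le y/8$. Thus $g$ maps the box $[c/2,2c]$ into $[3c/4,5c/4]$. Put $\epsilon'=\min(\epsilon,c_1,\dots,c_n)/8$. Using the algorithm for $k=0$, compute points $x^{(i)}$ whose vectors $y^{(i)}=Ap^{(i)}$ satisfy

$$\|y^{(0)}-c\|_1\le\epsilon',\qquad\|y^{(i+1)}-g(y^{(i)})\|_1\le\epsilon'.$$

Each right-hand side is first rounded to a fixed polynomial number of bits. All the $y^{(i)}$ stay in $[c/2,2c]$. Since $f(x^{(i)})=y^{(i)}-g(y^{(i)})$,

$$\|f(x^{(i+1)})\|_1\le\tfrac12\|f(x^{(i)})\|_1+\tfrac32\epsilon' .$$

So $O(\log(2+\|c\|_1/\epsilon))$ steps suffice. $\square$

## 4. The Construction

A *program* has positive inputs $x_1,\dots,x_k$, where $k\in\{1,2\}$, and gates $1,\dots,r$. Gate $i$ carries a nonzero polynomial $h_i(x,u_1,\dots,u_{i-1})$ of degree at most two with nonnegative rational coefficients. Its *exact value* is

$$u_i^*=1/h_i(x,u_1^*,\dots,u_{i-1}^*).$$

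Each input $x_s$ is assigned an output gate $o(s)$.

We build a system whose unaltered equations run the program and whose altered equations feed the outputs back to the inputs. Put $D=d-1$ and

$$\psi(u)=\frac32-\frac1{1+u}.$$

**Proposition 4.1.** *Fix $d\ge3$. Suppose we are given a program, a rational $0<\tau\le1/100$, and a rational $\beta\ge0$ with $\gamma=|\beta-1|>0$. In polynomial time one can construct rationals $\kappa\ge1$ and $0<\epsilon\le\tau$, and an assembly system of degree $d$ whose variables include the $x_s$ and the $u_i$, such that:*

*(a) The equation of each $x_s$ has one entry altered from $1$ to $\beta$, and nothing else is altered. The number of variables is at most $k\max(0,\log_D(1/\gamma))+O_d(r\log(1/\tau))$.*

*Moreover, at every positive point where the unaltered equations have residuals at most $\epsilon$ in absolute value:*

*(b) $|u_i\,(h_i(x,u)+\tau)-1|\le\tau$ for every gate $i$.*

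*(c) If $x_s<1/3$, then $f_{x_s}<-\epsilon$. If $x_s\ge1/3$, then $|f_{x_s}/\kappa-x_s+\psi(u_{o(s)})|\le\tau$.*

Here $f_z$ denotes the equation belonging to the variable $z$.

In an unaltered system, a monomial occurs in the equation of every variable it contains, so each gate disturbs its own arguments. We suppress this by placing successive gates at geometrically decreasing concentrations. The output is then far too weak to move the input. A chain of complexes therefore multiplies its effect by $-D$ at each link. The chain ends in two complexes containing $x_s$ whose sum is almost constant. Their variations cancel in the equation of $x_s$ unless their coefficients differ.

The system is defined in four steps.

1. Put $\delta=\tau/(10D)$ and $\eta=\delta^{r+1}$. Let $N$ be the least odd integer $N\ge3$ for which $\kappa=\gamma D^N\eta\ge1$. Put
$$C=\frac{2D^{2N+2}}{\delta},\qquad \epsilon=\frac{\delta\eta}{10(N+1)(1+\gamma)}.$$

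2. For each $s$, write $x=x_s$ and $u=u_{o(s)}$, and take new variables $w_0,\dots,w_N,v$. Define
$$S=\eta uw_0,\qquad P_0=\eta w_0w_1^D,\qquad P_i=Cw_iw_{i+1}^D\quad(1\le i<N),$$
$$P_N=Cw_Nvx,\qquad P_{N+1}=Cvx,$$
$$\Phi_s=\kappa x+S+\sum_{i=0}^{N+1}P_i+\epsilon\,(w_0+\dots+w_N+v).$$

3. Let $\Phi=\sum_{i=1}^r\delta^iu_i(h_i+\tau)+\sum_s\Phi_s$. For each variable $z$ form the equation $z\,\partial\Phi/\partial z=c_z$, where
$$c_{u_i}=\delta^i,\qquad c_{w_0}=\eta,\qquad c_{w_1}=C,\qquad c_{w_i}=(D+1)C\quad(2\le i\le N),$$
$$c_v=2C,\qquad c_x=(1+\beta)C+\tfrac32\kappa.$$
This is an unaltered assembly system whose $p_j$ are the terms of $\Phi$.

4. In the equation of each input, replace $P_N+P_{N+1}$ by $\beta_-P_N+\beta_+P_{N+1}$, where $\beta_-=\min(1,\beta)$ and $\beta_+=\max(1,\beta)$.

There are $r+k(N+3)$ variables, and

$$N\le3+\max(0,\log_D(1/\gamma))+(r+1)\log_D(1/\delta).$$

All the numbers have polynomial length. This proves (a). Parts (b) and (c) are proved in Appendix A.

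## 5. Reduction from Planar Fixed Points

Let $F:[0,1]^2\to[0,1]^2$ be given by a circuit built from rational constants, addition, maximum and multiplication by rational constants. Mehta [10, Theorem 14] proved that finding a fixed point of such a map is PPAD-hard.

It is enough to find a rational point with $\|F(\lambda)-\lambda\|_\infty\le\rho$, for a suitable $\rho$ of polynomial bit length. Indeed, the choices made by the maximum gates at that point define a closed polygon on which $F$ is affine. Minimizing $\|F(\lambda)-\lambda\|_\infty$ over the polygon is a linear program. The bit length of its optimal value is bounded by a polynomial independent of those choices. For $\rho$ small enough, this value must be zero.

For $x\in[1/3,3]^2$ put

$$\xi_s=\frac{x_s-1}{x_s+1},\qquad\lambda_s=\frac12+20\xi_s,\qquad G(x)=F(\bar\lambda)-\lambda,$$

where $\bar\lambda$ is the coordinatewise projection of $\lambda$ onto $[0,1]^2$.

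**Proposition 5.1.** *In polynomial time one can construct a program with two inputs such that, for all $x\in[1/3,3]^2$, every exact value lies in $[1/4,4]$ and*

$$G_s(x)\ge\rho\ \Rightarrow\ u^*_{o(s)}\ge1.47,\qquad G_s(x)\le-\rho\ \Rightarrow\ u^*_{o(s)}\le0.53.$$

*Proof.* Call a function $\xi:[1/3,3]^2\to[-1/2,1/2]$ a *signal* if both $1+\xi$ and $1-\xi$ are exact values of gates. Two consecutive gates compute any nonzero polynomial of degree at most two in earlier values with nonnegative rational coefficients.

Rational constants in $[-1/2,1/2]$ are signals. So is $\xi_s$, because $1-\xi_s=2/(1+x_s)$ and $1+\xi_s=2x_s/(1+x_s)$. From signals $\xi,\xi'$ we obtain the following signals, each with a bounded number of gates.

- $\sigma\xi+\sigma'\xi'$, for rationals with $|\sigma|+|\sigma'|\le1$. This is a convex combination of $\pm\xi$, $\pm\xi'$ and $0$.
- $\xi\xi'$, since $1\pm\xi\xi'=\frac12[(1+\xi)(1\pm\xi')+(1-\xi)(1\mp\xi')]$.
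- $\phi(\xi)=\dfrac{5\xi}{4(1+\xi^2)}$, since $1\pm\phi(\xi)=\dfrac38+\dfrac58\,(1\pm\xi)^2\cdot\dfrac1{1+\xi^2}$.

Every gate value used is $1/(1+x_s)$, or $1\pm\xi$ or $(1\pm\xi)^2$ for a signal $\xi$, or the reciprocal of one of these. All lie in $[1/4,4]$.

The function $\phi$ is odd and maps $(0,1/2]$ into itself. On that interval,

$$\frac{1/2-\phi(\xi)}{\phi(\xi)}=\frac{2(2-\xi)}5\cdot\frac{1/2-\xi}{\xi}.$$

Its $\nu$-th iterate $\phi^\nu$ therefore satisfies

$$0\le\frac12-\phi^\nu(\xi)\le\frac{(4/5)^\nu}{4\xi}\qquad(0<\xi\le1/2). \tag{5.1}$$

In particular, for every signal $\xi$, the signal $\xi\phi^\nu(\xi)$ is within $(4/5)^\nu$ of $|\xi|/2$.

Using $\max(a,b)=(a+b+|a-b|)/2$, write $G$ as a circuit with nodes $g_1=\xi_1,\ g_2=\xi_2,\ g_3,\dots,g_M$. Each later node is a constant, a sum, a constant multiple or an absolute value. Let $\Lambda\ge2$ be an integer at least twice the absolute value of every constant, and put $\hat g_i=\Lambda^{-i}g_i$. For $i>2$, the function $\hat g_i$ is then one of the following:

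- a constant in $[-1/2,1/2]$;
- $\sigma\hat g_j+\sigma'\hat g_{j'}$, with $|\sigma|+|\sigma'|\le1$ and $j,j'<i$;
- $\sigma|\hat g_j|/2$, with $0<\sigma\le1$ and $j<i$.

These operations are $1$-Lipschitz in the maximum norm. By induction we obtain a signal within $i(4/5)^\nu$ of each $\hat g_i$.

Put $\omega=\rho\Lambda^{-M}$, and choose a polynomially bounded $\nu$ with $M(4/5)^\nu\le\omega/10$. After one more scaling we have signals $\zeta_s$ with $|\zeta_s-\Lambda^{-M}G_s|\le\omega/10$. Take $1+\phi^\nu(\zeta_s)$ as output $s$. If $G_s\ge\rho$, then $\zeta_s\ge0.9\,\omega$, and by (5.1) the output is at least $3/2-1/36>1.47$. The other case is symmetric. $\square$

*Proof of Theorem 1.1(b).* Membership in PPAD was shown in Sect. 2. For hardness, apply Proposition 4.1 to the program above, with $\tau=2^{-r}/600$. Consider an $\epsilon$-solution of the resulting system. By part (c),

$$x_s\ge1/3,\qquad|x_s-\psi(u_{o(s)})|\le2\tau. \tag{5.2}$$

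Hence $x\in[1/3,3]^2$.

Let $u^*$ be the exact values at this $x$. Put $e_i=\max_{j\le i}|\log(u_j/u_j^*)|$ and $e_0=0$. The polynomial $h_i+\tau$ has nonnegative coefficients and degree at most two, so its logarithm changes by at most $2e_{i-1}$ between $u$ and $u^*$. Since $h_i(x,u^*)\ge1/4$, removing $\tau$ changes the logarithm by at most $4\tau$. Part (b) contributes at most $2\tau$. Thus $e_i\le2e_{i-1}+6\tau$, and $e_r\le6\tau2^r=0.01$.

Suppose $G_s(x)\ge\rho$. Then $u_{o(s)}\ge1.45$, and (5.2) gives $x_s\ge1.08$. So $\lambda_s>1$, which forces $G_s(x)<0$, a contradiction.

Suppose $G_s(x)\le-\rho$. Then $u_{o(s)}\le0.54$ and $x_s\le0.86$. So $\lambda_s<0$, which forces $G_s(x)>0$, again a contradiction.

Therefore $\|F(\bar\lambda)-\bar\lambda\|_\infty\le\|G(x)\|_\infty<\rho$. This proves hardness for each fixed $\beta$.

For the last assertion take $\beta=1+D^{-j}$. By part (a) we have $n\le2j+n_0$, where $n_0$ is polynomially bounded and independent of $j$. Any integer $j\ge\alpha n_0/(1-2\alpha)$ then satisfies $j\ge\alpha n$, and we choose one of size $O(n_0)$. $\square$

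## 6. Systems with Many Solutions

### 6.1. One Altered Coefficient

The example iterates a map that folds an interval over itself.

**Example 2.** Take the program with one input $x$, output $y_q$, and the $3q+3$ gates

$$z_1=\frac1{x^2},\qquad z_2=\frac1{z_1^2},\qquad y_0=\frac1{z_2^2},$$

$$y_i'=\frac1{y_{i-1}^2},\qquad y_i''=\frac1{y_i'},\qquad y_i=\frac{16}{(y_i')^2+(y_i'')^2}\qquad(1\le i\le q).$$

Apply Proposition 4.1 with $\tau=10^{-3}$.

*Proof of Theorem 1.2(b).* The system of Example 2 has at most $\log_D(1/|\beta-1|)+K_dq$ variables, for a suitable $K_d$. We pad it to $n$ variables with equations $z=1$.

Fix $x\in[3/4,5/4]$. The other equations form an unaltered system. Its positive solution is unique, and by the implicit function theorem it depends continuously on $x$. This is the curve of [9, Proposition 3.1]. Along it, each gate $u=1/h$ satisfies

$$\frac{0.999}{h+0.001}\le u\le\frac{1.001}{h+0.001}.$$

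Call a value *low* if it is at most $1/4$, and *high* if it is at least $4$. Substitution gives the following.

- At $x=3/4$ we have $z_1>1.7$ and $z_2<0.35$, so $y_0$ is high.
- At $x=5/4$ we have $z_1<0.65$ and $z_2>2.3$, so $y_0$ is low.
- If $y_{i-1}$ is low, then $y_i'>15$. If $y_{i-1}$ is high, then $y_i''>15$. In both cases $y_i$ is low.
- If $y_{i-1}=1$, then $y_i',y_i''<1.003$, so $y_i$ is high.

We claim that $y_i$ is alternately low and high at $2^i+1$ increasing values of $x$. This holds for $i=0$. Given such points for $y_{i-1}$, the value $y_i$ is low at all of them. Between any two consecutive ones, $y_{i-1}$ takes the value $1$, and there $y_i$ is high. This proves the claim.

Now $\psi(4)=1.3$ and $\psi(1/4)=0.7$. By Proposition 4.1(c), $f_x<0$ wherever $y_q$ is high, and $f_x>0$ wherever $y_q$ is low. So $f_x$ has at least $2^q$ zeros on the curve. $\square$

The curve itself is unaffected by step 4 of the construction. Before that step, the remaining function is monotone along it. After one coefficient is changed, it changes sign at least $2^q$ times.

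### 6.2. Comparison

The closest work on uniqueness is that of Müller and Regensburger [12] and of Müller, Hofbauer and Regensburger [11]. For given coefficient and exponent matrices, [11] characterizes unique solvability for all parameters, and its persistence under small perturbations, using sign vectors and maximal minors. Theorem 1.2 determines, for assembly systems, how small the perturbation must be in terms of $n$ and $d$. We know of no earlier bound of this kind. Its positive half is a short consequence of [3] and [7], and the chain in Sect. 4 is modelled on the extremal linear system of [7].

The pattern of Theorem 1.1 has a precedent in game theory. Bimatrix games of rank one are solved by binary search although they can have exponentially many equilibria [1], while rank three is PPAD-hard [10]. The idea of evaluating a circuit inside a convex problem and closing two feedback loops comes from [10]. Our contribution is to realize it in equilibrium equations of degree three, where each loop is closed by an arbitrarily small change in one coefficient.

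Other ingredients also have precedents. The disturbance of a module by its downstream load is the retroactivity of Del Vecchio, Ninfa and Sontag [5]. Encoding a signed number by two positive ones is standard, as is approximating the sign function by a rational iteration. Petrack, Soloveichik and Doty [13] obtain exponential amplification in a discrete equilibrium model. Akef et al. [2] show that dimerization networks cannot amplify at equilibrium while trimers can, which parallels our division between degrees two and three.

Our hardness result uses an exponentially small $\epsilon$ and parameters of exponential magnitude, all of polynomial bit length. It concerns running times polynomial in $\log(1/\epsilon)$, the dependence that bisection offers. We have not determined the complexity for deviations $(d-1)^{-\alpha n}$ with $1/2\le\alpha\le1$.

## Appendix A.

*Proof of Proposition 4.1(b).* All terms of $\Phi$ are positive, and $\epsilon\le\eta$. The equations of $u_i$ and $w_0$ therefore give

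$$\delta^iu_i(h_i+\tau)\le2\delta^i,\qquad S\le2\eta,\qquad P_0\le2\eta.$$

Write $f_{u_i}=\delta^i\bigl(u_i(h_i+\tau)-1\bigr)+W_i$, where $W_i$ comes from the later gates and from at most two terms $S$. Each $h_j$ has degree at most two, so

$$0\le W_i\le4\sum_{j=i+1}^r\delta^j+4\eta\le5\delta^{i+1}.$$

Hence $|u_i(h_i+\tau)-1|\le5\delta+\epsilon/\delta^i\le6\delta\le\tau$. $\square$

*Proof of Proposition 4.1(c).* Fix $s$ and use the notation of step 2. As in part (b), the contribution $W$ of the gates to the equation of $x$ satisfies $0\le W\le5\delta$. Put $\Delta_0=P_0$ and $\Delta_i=P_i-C$ for $1\le i\le N+1$. Then

$$f_{w_i}=D\Delta_{i-1}+\Delta_i+\epsilon w_i\quad(1\le i\le N),\qquad f_v=\Delta_N+\Delta_{N+1}+\epsilon v, \tag{A.1}$$

$$f_x=\kappa\left(x-\tfrac32\right)+\beta_-\Delta_N+\beta_+\Delta_{N+1}+W. \tag{A.2}$$

If $x<1/3$ and $f_x<-\epsilon$, there is nothing to prove. So assume that $x\ge1/3$ or $f_x\ge-\epsilon$.

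*Step 1: if $vx<1$, then $v<3$.* This is clear when $x\ge1/3$. Otherwise $f_x\ge-\epsilon$. Since $\beta_+-\beta_-=\gamma$, we can rewrite (A.2) as

$$\gamma\Delta_{N+1}=f_x+\kappa\left(\tfrac32-x\right)-\beta_-(f_v-\epsilon v)-W\ge\kappa-2\epsilon-5\delta>0.$$

Thus $vx>1$ in this case.

*Step 2: $w_1,\dots,w_N$ are close to $1$.* Put $t_i=\log w_i$ for $1\le i\le N$ and $\ell_i=\log(P_i/C)$ for $1\le i\le N+1$. Let $T=\max_i|\ell_i|$. Then

$$\ell_i=t_i+Dt_{i+1}\quad(i<N),\qquad \ell_N=t_N+\ell_{N+1},\qquad\ell_{N+1}=\log(vx).$$

So $|t_N|\le2T$, and since $D\ge2$ we have $|t_i|+T\le D(|t_{i+1}|+T)$. Hence $|t_i|\le3D^{N-1}T\le D^{N+1}T$.

Multiply the equations (A.1) by $t_i$ and $\ell_{N+1}$ respectively, and add. This gives

$$\sum_{i=1}^{N+1}\Delta_i\ell_i=\sum_{i=1}^Nt_if_{w_i}+\ell_{N+1}f_v-DP_0t_1-\epsilon\sum_{i=1}^Nw_it_i-\epsilon v\ell_{N+1}.$$

We have $-w_it_i\le|t_i|$, because $w_i<1$ when $t_i<0$. By Step 1, $-v\ell_{N+1}\le3|\ell_{N+1}|$. The right side is therefore at most

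$$D^{N+1}T\,\bigl((2N+4)\epsilon+2D\eta\bigr)\le D^{N+1}T.$$

Each term $\Delta_i\ell_i=C(e^{\ell_i}-1)\ell_i$ on the left is nonnegative, and one of them is at least $CT(1-e^{-T})$. It follows that $1-e^{-T}\le D^{N+1}/C\le1/2$, and this also holds when $T=0$. Consequently

$$T\le\frac{2D^{N+1}}C=\frac{\delta}{D^{N+1}},\qquad|t_i|\le\delta\quad(1\le i\le N).$$

*Step 3: the chain transmits the output.* Since $w_i\le2$, (A.1) gives $|\Delta_i+D\Delta_{i-1}|\le3\epsilon$ for $1\le i\le N$. As $N$ is odd,

$$|\Delta_N+D^NP_0|\le3\epsilon D^N. \tag{A.3}$$

The equation of $w_0$ reads $w_0(\eta u+\eta w_1^D+\epsilon)=\eta+f_{w_0}$, so

$$\frac{P_0}\eta=\frac{1+f_{w_0}/\eta}{1+(u+\epsilon/\eta)\,w_1^{-D}}.$$

For $z>0$, the function $1/(1+z)$ is $1$-Lipschitz in $z$ and $\frac14$-Lipschitz in $\log z$. Therefore

$$\left|\frac{P_0}\eta-\frac1{1+u}\right|\le\frac{2\epsilon}\eta+\frac{D\delta}4. \tag{A.4}$$

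*Step 4: the altered equation.* Rewrite (A.2) as

$$f_x=\kappa\left(x-\tfrac32\right)-\gamma\Delta_N+\beta_+(f_v-\epsilon v)+W.$$

Divide by $\kappa=\gamma D^N\eta\ge1$, and use (A.3), (A.4) and $\beta_+\le1+\gamma$. We obtain

$$\frac{f_x}\kappa=x-\psi(u)+E-\frac{\beta_+\epsilon v}{\kappa},\qquad|E|\le\frac{5\epsilon}\eta+\frac{D\delta}4+\beta_+\epsilon+5\delta\le\Bigl(6+\frac D4\Bigr)\delta\le\frac\tau2.$$

If $x\ge1/3$, then $v\le3e^T\le4$. Hence $\beta_+\epsilon v/\kappa\le\delta\le\tau/2$, and the required estimate follows. If $x<1/3$, then $\psi(u)>1/2$ gives $f_x/\kappa<-1/6+\tau/2$, so $f_x<-\epsilon$. $\square$
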